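# The *w*-value without a Verifiable Baseline: Sharp Limits to Nash Implementation of the γ-Core in Pollution-Control Games

Claude

*Autonomous unpublished manuscript*

**Abstract** The *w*-value of Fan and Wang is a γ-core allocation that a permit market delivers once each agent is endowed with its non-cooperative emissions. This paper determines what can be achieved when the authority cannot verify those emissions. We consider all deterministic one-stage mechanisms, played in pure Nash equilibrium by $n$ agents who know the game. A mechanism is voluntary if it always has an equilibrium and no equilibrium leaves an agent below its non-cooperative welfare. Without bounds on the curvature of revenues, a voluntary mechanism with no deficit can only reproduce the non-cooperative outcome. If, over the relevant range, revenue curvatures lie in $[\alpha,\beta]$ and damage curvatures in $[0,\eta]$, a voluntary and efficient mechanism with no deficit exists if and only if $\beta+(n+1)\eta\le2\alpha$. Under this condition, the *w*-value with an explicit imputed baseline is implementable and lies in the γ-core. For linear damages and $\kappa=\beta/\alpha>2$, the largest share of the cooperation surplus that a voluntary mechanism with no deficit can guarantee is exactly $4(\kappa-1)/[4(\kappa-1)+\kappa(\kappa-2)^2]$. Full efficiency then requires a worst-case subsidy of exactly $\kappa-2$ times the surplus.

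**Keywords:** *w*-value; Pollution-control game; γ-core; Nash implementation; Fiscal balance; Emission baseline

## 1. Introduction

An agreement to control a shared pollutant has to offer its members more than they would obtain without it. The γ-core of Chander and Tulkens (1995, 1997) makes this requirement precise: each coalition must receive at least its equilibrium welfare against outsiders who act separately. Helm (2001) proved that the γ-core is non-empty under concave revenues and convex damages, and Stamatopoulos (2018) gave an existence result for aggregative games.

Fan and Wang (2025) attach a market to a particular γ-core allocation, the *w*-value. Each agent receives permits equal to its non-cooperative emissions and then trades at Lindahl prices. The outcome combines Pareto optimality, market equilibrium and fiscal balance, and they offer it as a rationale for nationally determined contributions. Their market takes the non-cooperative emissions as known. Once an agreement operates, however, these emissions are counterfactual, and every agent gains by overstating its own. It is therefore natural to ask whether some other mechanism, or some other γ-core allocation, can do without them.

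Existing implementation results do not settle this question. With known endowments, Lindahl allocations are Nash implementable (Hurwicz, 1979; Walker, 1981). Hurwicz, Maskin and Postlewaite (1995) allow unknown endowments, but these are physical holdings that cannot be overstated. The negative results of Saijo and Yamato (1999) and Healy (2010) let a non-participant free-ride on the others' cooperation, whereas in the γ-core a single refusal ends all cooperation. Martimort and Sand-Zantman (2016) obtain limits to climate agreements under several conjectures about disagreement, in a Bayesian model with privately known costs. Here the agents know everything about one another, and only the authority is uninformed.

This paper gives three answers for deterministic one-stage mechanisms, judged by all of their pure Nash equilibria. First, without curvature bounds, guaranteeing each agent its non-cooperative welfare forces the authority to pay that agent its entire gain from free riding. Fiscal balance then rules out any cooperation (Proposition 1). Second, with revenue curvatures in $[\alpha,\beta]$ and damage curvatures in $[0,\eta]$, γ-core allocations can be implemented with fiscal balance exactly when $\beta+(n+1)\eta\le2\alpha$. Protecting all coalitions turns out to be no harder than protecting individuals (Proposition 2). Third, for linear damages we find the exact worst-case cost of giving up either efficiency or fiscal balance beyond this threshold (Proposition 3).

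The lower bounds rest on the monotonicity principle of Maskin (1999), and the mechanisms adapt the Hurwicz–Walker construction. Our contribution is the three results and the imputed baselines that attain the bounds.

Section 2 presents the model. Section 3 treats unrestricted curvature, and Section 4 derives the threshold and the costs beyond it. Section 5 discusses scope, Section 6 gives numerical illustrations, and Section 7 concludes. Proofs are in the appendices.

## 2. The pollution-control game and its mechanisms

### 2.1. Setting and notation

The agents are $N=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ emits $s_i>0$, and the pollution stock is $S=S_0+\sum_i s_i$, where $S_0\ge0$. The welfare of agent $i$ before transfers is $w_i(s)=u_i(s_i)-d_i(S)$. We write $D_C=\sum_{i\in C}d_i$ and $D=D_N$. A *game* is a list $(u_i,d_i)_{i\in N}$ satisfying the following assumption.

**Assumption 1.** All functions are continuously differentiable on $(0,\infty)$. Each $u_i'$ is a decreasing bijection of $(0,\infty)$ onto itself. Each $d_i$ is convex, with $d_i'>0$.

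The inverse $x_i=(u_i')^{-1}$ is agent $i$'s *demand* for emissions. We call $u_i$ *smooth* if it is $C^2$ with $u_i''<0$, and $d_i$ *smooth* if it is $C^2$ with $d_i''>0$. Games in which all functions are smooth satisfy the assumptions of Fan and Wang (2025).

Denote the non-cooperative equilibrium by $\tilde s$, its stock by $\tilde S$, and its welfare levels by $\tilde w_i$. Denote the Pareto optimum by $s^*$ and its stock by $S^*$. The Lindahl prices and the *cooperation surplus* are

$$T_i=d_i'(S^*),\qquad t=\sum_iT_i,\qquad G=\sum_i\big(w_i(s^*)-\tilde w_i\big)>0 .$$

**Lemma 1.** Let $\pi_i$ be continuous non-decreasing functions with $d_i'\le\pi_i\le D'$. The system $s_i=x_i(\pi_i(S))$, $i\in N$, has a unique solution. It satisfies $S^*\le S\le\tilde S$ and $\pi_i(S)\in P_i:=[T_i,D'(\tilde S)]$.

**Proof.** See Appendix A. □

For a non-empty coalition $C$, take $\pi_i=D_C'$ for members and $\pi_j=d_j'$ for outsiders. By concavity, the solution $s^C$ is the unique equilibrium between $C$ and the separate outsiders. A singleton gives $\tilde s$, and $C=N$ gives $s^*$.

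**Definition 1 (γ-core).** Let $v_\gamma(C)=\sum_{i\in C}w_i(s^C)$. An allocation $W$ is in the γ-core if $\sum_{i\in C}W_i\ge v_\gamma(C)$ for all $C$, with equality for $C=N$.

This is the simultaneous-move definition of Chander and Tulkens. If agent $i$ holds $s_i^*+b_i$ permits, trading at the Lindahl prices gives it $w_i(s^*)$ plus the transfer

$$L_i=t\,b_i-T_i\sum_jb_j . \tag{1}$$

These transfers sum to zero. The *w*-value is the case $b_i=\tilde s_i-s_i^*$.

### 2.2. Mechanisms

**Assumption 2.** The agents know the game. The authority knows only that it belongs to a class $\mathcal E$, and can enforce emissions and transfers.

A *mechanism* consists of an arbitrary message set for each agent and a map from message profiles to outcomes $(s,\tau)\in(0,\infty)^n\times\mathbb R^n$. It may depend on $\mathcal E$, but not on the game. Agent $i$ obtains $W_i=w_i(s)+\tau_i$. *Equilibrium* means pure Nash equilibrium in messages.

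**Definition 2.** A mechanism is *voluntary* on $\mathcal E$ if, in every game of $\mathcal E$, it has an equilibrium and every equilibrium gives $W_i\ge\tilde w_i$ for all $i$. It satisfies *Pareto optimality* (PO) if all these equilibria have $s=s^*$. It satisfies *fiscal balance* (FB) if they all have $\sum_i\tau_i\le0$.

Allowing a budget surplus strengthens the lower bounds. The FB mechanisms that we construct balance exactly in equilibrium.

**Definition 3.** For $0<\alpha\le\beta$ and $\eta\ge0$, the class $\mathcal E(\alpha,\beta,\eta)$ consists of the games in which, for every $i$, the derivative $d_i'$ is $\eta$-Lipschitz on $[S^*,\tilde S]$ and

$$\frac{p'-p}{\beta}\le x_i(p)-x_i(p')\le\frac{p'-p}{\alpha}\qquad\text{for all }p<p'\text{ in }P_i .$$

For twice differentiable functions, this says that $\alpha\le-u_i''\le\beta$ and $0\le d_i''\le\eta$ over the range identified in Lemma 1.

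## 3. Implementation without curvature bounds

Say that a game with welfare functions $\hat w_i$ *stiffens* a game with welfare functions $w_i$ at $s$ if $\hat w_i(s')-\hat w_i(s)\le w_i(s')-w_i(s)$ for all $i$ and $s'$. The next lemma is the form of Maskin's principle that we need.

**Lemma 2.** An equilibrium of a mechanism with emissions $s$ remains an equilibrium in every game that stiffens the original game at $s$.

**Proof.** No deviation is more profitable in the new game than in the old one. □

**Lemma 3.** Let $u$ be a revenue function with demand $x$. Let $z>0$, $r\in(0,1]$ and $0<p_1\le u'(z)\le p_2$. There is a revenue function $\hat u$ with $\hat u(y)-\hat u(z)\le u(y)-u(z)$ for all $y$, whose demand satisfies

$$\hat x(p)=z+r\,(x(p)-z)\qquad\text{for }p\in[p_1,p_2]. \tag{2}$$

It can be taken smooth if $u$ is smooth. There is also a one-sided version, not necessarily smooth, in which (2) holds on $[p_1,u'(z)]$ and $\hat x=x$ at all higher prices.

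**Proof.** See Appendix B. □

Let $R_i(s)=\max_{y>0}w_i(y,s_{-i})-w_i(s)$ be agent $i$'s gain from free riding on the profile $s$.

**Proposition 1.** Fix any damage functions, and let $\mathcal E$ consist of all games with these damage functions and smooth revenue functions. If a mechanism is voluntary on $\mathcal E$, then every equilibrium outcome in every game of $\mathcal E$ satisfies

$$\tau_i\ge R_i(s)\qquad\text{for all }i .$$

If the mechanism also satisfies FB, its only equilibrium outcome is $s=\tilde s$, $\tau=0$.

**Proof.** See Appendix C. □

Economically, the authority cannot exclude the possibility that the other agents would emit almost the same amounts without an agreement. The threat that cooperation will collapse then has no force. The weak participation constraint of the γ-core thus turns into a free-riding constraint of the kind that Healy (2010) imposes directly.

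## 4. Implementation with curvature bounds

### 4.1. A market mechanism

All our positive results use one construction.

**Lemma 4.** Let $p:(0,\infty)^n\to(0,\infty)^n$ and $L:(0,\infty)^n\to\mathbb R^n$ be continuous. There is a continuous mechanism, with $3n$ numbers in each message, whose equilibrium outcomes in any game are exactly the pairs $(s,L(\hat T))$ such that

$$\hat T_i=d_i'(S),\qquad u_i'(s_i)=p_i(\hat T)\qquad\text{for all }i. \tag{3}$$

If $\sum_iL_i\equiv0$, it has no deficit at any message profile.

**Proof.** See Appendix D. □

With $p_i(\hat T)=\sum_j\hat T_j$, the unique solution of (3) is $s=s^*$, $\hat T=T$. Thus any continuous transfer rule that depends only on the Lindahl prices can be implemented. It remains to find one that is stable in every game with those prices.

### 4.2. The threshold

**Proposition 2.** For all $n\ge2$, $0<\alpha\le\beta$ and $\eta\ge0$, the following are equivalent.

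(a) $\beta+(n+1)\eta\le2\alpha$.

(b) Some mechanism has an equilibrium in every game of $\mathcal E(\alpha,\beta,\eta)$, and all its equilibria in these games have $\sum_i\tau_i=0$ and welfare in the γ-core.

(c) Some mechanism is voluntary and satisfies PO and FB on $\mathcal E(\alpha,\beta,\eta)$.

Under (a), statement (b) holds with the transfers (1) and the imputed baseline $s_i^*+b_i$, where

$$b_i=\frac{t}{2\alpha}\left[1-\frac{n\eta}{\alpha-\eta}\Big(\frac{T_i}{t}\Big)^2\right]. \tag{4}$$

If (a) fails and $\eta>0$, then (c) fails even on the smooth games in the class.

**Proof.** That (b) implies (c) is immediate. Appendix E shows that (c) implies (a), and Appendix F shows that (a) implies (b). □

With linear damages, the condition says that revenue curvature must be known within a factor of two. The rule is then simple: every agent receives $t/(2\alpha)$ permits above its efficient emissions. With convex damages, agents with larger marginal damage receive fewer additional permits. The tolerable damage curvature is at most $\alpha/(n+1)$, even when revenue curvature is known exactly.

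### 4.3. The cost of exceeding the threshold

The *guaranteed share* of a mechanism is the infimum of $\sum_i(w_i(s)-\tilde w_i)/G$ over all games in the class and all equilibria. Its *worst-case subsidy* is the corresponding supremum of $\sum_i\tau_i/G$.

**Proposition 3.** Let $n\ge2$ and $\kappa=\beta/\alpha>2$, and consider voluntary mechanisms on $\mathcal E(\alpha,\beta,0)$.

(i) The largest guaranteed share among those satisfying FB is

$$\rho(\kappa)=\frac{4(\kappa-1)}{4(\kappa-1)+\kappa(\kappa-2)^2}.$$

(ii) The smallest worst-case subsidy among those satisfying PO is $\kappa-2$. It is attained by a mechanism that gives every coalition $C$ at least $v_\gamma(C)$.

**Proof.** See Appendix G. □

The optimal mechanism in (i) makes each agent internalize the fraction $2/\kappa$ of the marginal damage it imposes on others. Neither value depends on $n$.

## 5. Discussion

These results do not contradict the γ-core membership of the *w*-value. They measure how much its implementation owes to a known baseline. Within the class of mechanisms considered, no reporting rule, penalty schedule or alternative core selection can improve on the bounds. In particular, this applies to schemes in which countries declare their own baselines.

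Three restrictions matter. First, we require every equilibrium to be acceptable, as is usual in full implementation, and we consider only pure equilibria. Second, we exclude lotteries and multi-stage procedures, including a veto followed by actual non-cooperative play. Such devices can escape monotonicity (Moore and Repullo, 1988; Abreu and Sen, 1991; Jackson and Palfrey, 2001), although multi-stage implementation of non-monotonic rules is fragile to small informational perturbations (Aghion et al., 2012). Third, Proposition 3 is exact for $\eta=0$. Its impossibility bounds remain valid for $\eta>0$, because the class is larger, but we do not determine the optimal values there.

## 6. Illustrative examples

In the four-agent example of Fan and Wang (2025), the surplus is $9.26$. The free-riding gains at $s^*$ are approximately $1.8$, $0.2$, $0.1$ and $1.0$. A mechanism that is voluntary on the class in Proposition 1 and efficient in this game therefore needs a subsidy of about $3.2$ or more, roughly a third of the surplus.

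To see the threshold, take $n=2$, $\alpha=\beta=1/2$ and $T=(1/2,1/2)$. Suppose one agent has linear damage and the other has damage curvature $\eta$. The first agent's non-cooperative welfare exceeds its welfare at $s^*$ by $3/4-1/(1+2\eta)$, which is positive exactly when $\eta>1/6$. An equilibrium of the game in which both damages are linear survives whichever agent is given the convex damage. Beyond $\eta=1/6$, both agents must therefore receive positive transfers.

Table 1 shows how quickly the costs in Proposition 3 grow.

**Table 1**
Optimal worst-case performance with linear damages

| Curvature ratio $\kappa$ | 2 | 2.5 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|---|
| Share of surplus under FB | 1 | 0.906 | 0.727 | 0.429 | 0.172 | 0.053 |
| Subsidy per unit of surplus under PO | 0 | 0.5 | 1 | 2 | 4 | 8 |

## 7. Conclusion

For deterministic one-stage mechanisms played in pure Nash equilibrium, an unverifiable baseline places exact limits on the market approach of the *w*-value. Without curvature bounds, voluntary participation and fiscal balance permit no cooperation. With the bounds of Definition 3, efficiency, fiscal balance and γ-core stability can be implemented together precisely when $\beta+(n+1)\eta\le2\alpha$. Beyond this threshold, the optimal worst-case losses are given by Proposition 3 for linear damages and remain open for convex damages.

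## Appendix A. Proof of Lemma 1

The function $X\mapsto X-S_0-\sum_ix_i(\pi_i(X))$ is continuous and strictly increasing on $(S_0,\infty)$. It is negative near $S_0$ and positive for large $X$, so it has a unique zero. Raising the $\pi_i$ raises this function and lowers its zero. Comparison with $\pi_i=d_i'$ and $\pi_i=D'$ gives $S^*\le S\le\tilde S$. Hence $T_i\le d_i'(S)\le\pi_i(S)\le D'(\tilde S)$. □

## Appendix B. Proof of Lemma 3

Choose a $C^1$ function $\varphi:(0,\infty)\to[r,1]$ that equals $r$ on $[p_1,p_2]$ and equals $1$ near $0$ and near $\infty$. Take it non-increasing below $p_1$ and non-decreasing above $p_2$. Put $\hat x=z+\varphi\cdot(x-z)$.

The sign of $x-z$ changes from positive to negative at $u'(z)$, so $\hat x$ is strictly decreasing on both sides of that price. It is continuous and agrees with $x$ near both ends, so it is a bijection of $(0,\infty)$. Define $\hat u$ by $\hat u'=\hat x^{-1}$.

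Since $\hat x(p)$ lies between $z$ and $x(p)$, we have $\hat u'\le u'$ to the right of $z$ and $\hat u'\ge u'$ to its left. Integration gives the required inequality. If $u$ is smooth, then $\hat x'=\varphi'(x-z)+\varphi x'<0$, so $\hat u$ is smooth.

For the one-sided version, set $\varphi=1$ above $u'(z)$. The function $\hat x$ remains continuous because $x-z$ vanishes at that price, and the rest of the argument is unchanged. □

## Appendix C. Proof of Proposition 1

Fix an equilibrium outcome $(s,\tau)$ and an agent $i$. The function

$$F_0(X)=X-S_0-x_i(d_i'(X))-\sum_{j\ne i}s_j$$

is strictly increasing. As in Appendix A, it has a unique zero $S'>S_0$, and $y=x_i(d_i'(S'))$ is $i$'s best response to $s_{-i}$.

Choose a compact interval $K\subset(S_0,\infty)$ with $S'$ in its interior. Choose $[p_1,p_2]$ to contain $d_j'(K)$ and $u_j'(s_j)$ for every $j\ne i$. Apply Lemma 3 to every $j\ne i$ with $z=s_j$ and factor $r$, leaving agent $i$ unchanged. The new game is in $\mathcal E$. By Lemma 2, $(s,\tau)$ is an equilibrium outcome in it.

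The non-cooperative stock of the new game is the zero of an increasing function, which on $K$ equals

$$F_r(X)=F_0(X)-r\sum_{j\ne i}\big[x_j(d_j'(X))-s_j\big].$$

As $r\to0$, $F_r\to F_0$ uniformly on $K$, so this stock tends to $S'$. Agent $i$'s non-cooperative emission tends to $y$, and its non-cooperative welfare tends to $w_i(y,s_{-i})$. Voluntariness gives $w_i(s)+\tau_i\ge w_i(y,s_{-i})$, that is, $\tau_i\ge R_i(s)$.

Each $R_i(s)$ is non-negative. Under FB, all $\tau_i$ and all $R_i(s)$ must therefore vanish, and $s=\tilde s$. □

## Appendix D. Proof of Lemma 4

Agent $k$ sends three positive vectors $q^k,\hat s^k,T^k\in(0,\infty)^n$. Emissions are $s_i=\prod_kq_i^k$. With indices taken modulo $n$, define

$$f_i^k=-p_i(T^k)(s_i-\hat s_i^k)+T_i^k\sum_j(s_j-\hat s_j^k),$$

$$\Phi_i=\|\hat s^i-s\|_1+\|T^i-T^{i+1}\|_1+|f_{i-1}^i|+\|L(T^i)-L(T^{i+1})\|_1,$$

$$\tau_i=L_i(T^{i+1})+f_i^{i+1}-\Phi_i .$$

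Whatever the others send, agent $i$ can induce any $s$ through $q^i$. It can also make $\Phi_i=0$ by choosing $\hat s^i=s$ and $T^i=T^{i+1}$. These two announcements affect its welfare only through $\Phi_i$.

A message profile is therefore an equilibrium exactly when all $\hat s^k$ equal $s$, all $T^k$ equal a common vector $\hat T$, and for each $i$ the profile $s$ maximizes

$$u_i(s_i')-d_i(S')-p_i(\hat T)s_i'+\hat T_iS'$$

over $s'\in(0,\infty)^n$. This objective is concave. Since $n\ge2$, the variables $s_i'$ and $S'$ can locally be varied independently, so maximization is equivalent to (3). At such a profile, $\tau=L(\hat T)$. Every solution of (3) is produced by such a profile.

Finally, suppose $\sum_iL_i\equiv0$. At any profile, $\sum_if_i^{i+1}\le\sum_i|f_{i-1}^i|$ and

$$\sum_iL_i(T^{i+1})=\sum_i\big[L_i(T^{i+1})-L_i(T^1)\big]\le\sum_k\|L(T^k)-L(T^{k+1})\|_1 .$$

Hence $\sum_i\tau_i\le0$. □

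## Appendix E. Proof of Proposition 2: (c) implies (a)

Suppose that $\beta+(n+1)\eta>2\alpha$ and that a mechanism satisfies (c).

**Step 1: A symmetric game.** Put $\bar p=n+n^2(n-1)\eta/\alpha$. For sufficiently large $z$, there is a smooth revenue function $u$ with demand

$$x(p)=z+(n-p)/\alpha\qquad\text{on }[1,\bar p].$$

Put $S^*=S_0+nz$. Let $h(y)=y$ for $y\ge0$ and $h(y)=e^y-1$ for $y<0$. For $\varepsilon\in[0,\eta]$, define a damage function by

$$(d^\varepsilon)'(X)=1+h\big(\varepsilon(X-S^*)\big).$$

It is smooth when $\varepsilon>0$. Moreover, $d^\eta(X)-d^\eta(S^*)\ge d^\varepsilon(X)-d^\varepsilon(S^*)$ for all $X$.

In the *base game*, all agents have $(u,d^\varepsilon)$. In the *test game for $i$*, agent $i$ is unchanged. Every other agent has damage $d^\eta$ and the revenue function from Lemma 3, with $r=\alpha/\beta$ on $[1,\bar p]$.

In all these games, $s^*=(z,\dots,z)$, $T_j=1$ and $t=n$. Non-cooperative marginal damages are at least $1$, so $\tilde S-S^*\le n(n-1)/\alpha$ and $D'(\tilde S)\le\bar p$. The games therefore belong to $\mathcal E(\alpha,\beta,\eta)$. Each test game stiffens the base game at $s^*$.

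**Step 2: The claim of agent $i$.** In the test game for $i$, write $\delta_j=\tilde s_j-z$ and $\Delta=\sum_j\delta_j\ge0$. The first-order conditions are

$$\alpha\delta_i=n-1-\varepsilon\Delta,\qquad\beta\delta_j=n-1-\eta\Delta\quad(j\ne i).$$

Hence

$$\Delta=\frac{(n-1)/\alpha+(n-1)^2/\beta}{1+\varepsilon/\alpha+(n-1)\eta/\beta},\qquad
\tilde w_i-w_i(s^*)=n\delta_i-\frac\alpha2\delta_i^2-\Delta-\frac\varepsilon2\Delta^2 .$$

The last expression is independent of $i$ and continuous in $\varepsilon$. At $\varepsilon=0$ it equals

$$\frac{(n-1)^2\,[\beta+(n+1)\eta-2\alpha]}{2\alpha\,[\beta+(n-1)\eta]}>0 .$$

Fix $\varepsilon$ so that it is positive. If $\eta>0$, take $\varepsilon>0$, so that all the games are smooth.

**Step 3: Contradiction.** By PO, an equilibrium in the base game has an outcome $(s^*,\tau)$. By Lemma 2, it is also an equilibrium in every test game. Voluntariness and Step 2 give $\tau_i>0$ for every $i$, contradicting FB. □

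## Appendix F. Proof of Proposition 2: (a) implies (b)

Apply Lemma 4 with $p_i=t$ and with $L$ given by (1) and (4), regarded as functions of $T$. In every game, the unique equilibrium outcome is $(s^*,L(T))$, and $\sum_iL_i=0$. It remains to show, for every non-empty $C\ne N$, that

$$v_\gamma(C)-\sum_{i\in C}w_i(s^*)\le\sum_{i\in C}L_i. \tag{F.1}$$

**Step 1: Normalization.** Increasing $\beta$ enlarges the class and does not change (4), so assume equality in (a). Choose units of money and emissions so that $t=1$ and $\alpha=1/2$. Then

$$\beta=1-(n+1)\eta\ge\tfrac12,\qquad b_i=1-\sigma T_i^2,\qquad\sigma:=\frac{2n\eta}{1-2\eta}\le1 .$$

Put

$$c=|C|,\quad m=n-c,\quad\theta=\sum_{i\in C}T_i,\quad y=1-\theta,\quad Q_C=\sum_{i\in C}T_i^2,\quad Q_O=\sum_{j\notin C}T_j^2 .$$

Substitution in (1) gives

$$\sum_{i\in C}L_i=c(1-\theta^2)-\theta Z,\qquad Z:=m+cy+\sigma\Big(\frac{yQ_C}{\theta}-Q_O\Big). \tag{F.2}$$

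Define

$$\psi(a)=\min\{a/\beta,\,2a\},\qquad H(X)=X-\sum_{j\notin C}\psi(1-T_j-\eta X).$$

Since $\psi$ is increasing, $H(X')-H(X)\ge X'-X$ whenever $X'\ge X$.

**Step 2: Reduction to one inequality.** We show that (F.1) follows from

$$H(Z)\le2cy. \tag{F.3}$$

Write $\delta_i=s_i^C-s_i^*$, $\delta_C=\sum_{i\in C}\delta_i$ and $\Delta=\sum_{i\in N}\delta_i$. By Lemma 1, $\Delta\ge0$, and the curvature bounds apply between $s^*$ and $s^C$.

Members of $C$ equate marginal revenue to a price of at least $\theta$, so $\delta_C\le2cy$. An outsider's marginal damage is at most $T_j+\eta\Delta$, so $\delta_j\ge\psi(1-T_j-\eta\Delta)$. Summing over outsiders gives $H(\Delta)\ge\delta_C$.

It follows that

$$\Delta\ge Z-2cy+\delta_C .$$

This is immediate if $\Delta\ge Z$. Otherwise, (F.3) gives $Z-\Delta\le H(Z)-H(\Delta)\le2cy-\delta_C$.

The curvature bound on revenues and the convexity of damages now yield

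$$
\begin{aligned}
v_\gamma(C)-\sum_{i\in C}w_i(s^*)
&\le\sum_{i\in C}\big(\delta_i-\delta_i^2/4\big)-\theta\Delta\\
&\le\sum_{i\in C}\big(y\delta_i-\delta_i^2/4\big)+2c\theta y-\theta Z\\
&\le cy^2+2c\theta y-\theta Z=c(1-\theta^2)-\theta Z .
\end{aligned}
$$

By (F.2), this is (F.1).

**Step 3: Expansion of (F.3).** Since $Q_C\le\theta^2$,

$$Z\le\bar Z:=m+cy+\sigma(\theta y-Q_O)\le n-c\theta+\theta y\le n .$$

It suffices to prove $H(\bar Z)\le2cy$. Note that $\eta\bar Z\le n\eta<1/2$.

Write $a_+=\max\{a,0\}$. Using $\beta\psi(a)=a-(2\beta-1)(-a)_+$ and $\beta+m\eta=1-(c+1)\eta$, we obtain

$$\beta\,[2cy-H(\bar Z)]=A-(2\beta-1)B,$$

where

$$A=2\beta cy+m-y-[1-(c+1)\eta]\bar Z,\qquad B=\sum_{j\notin C}(T_j+\eta\bar Z-1)_+ .$$

Substituting $\bar Z$ and using $1-\beta=(c+m+1)\eta$ gives

$$A=\beta(c-1)y+(c+1)\eta g+2n\eta\mu\,(Q_O-\theta y), \tag{F.4}$$

where

$$g=m-(m+1)y,\qquad\mu=\frac{1-(c+1)\eta}{1-2\eta}\in(0,1].$$

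We must show that $A\ge(2\beta-1)B$.

**Step 4: The case $c\ge2$.** By the Cauchy–Schwarz inequality, $Q_O\ge y^2/m$. Hence $Q_O-\theta y\ge-yg/m$.

If $g\ge0$, then $y/m\le1/(m+1)$. The last two terms of (F.4) sum to at least

$$\eta g\Big(c+1-\frac{2n}{m+1}\Big)=\eta g\,\frac{(c-1)(m-1)}{m+1}\ge0 .$$

If $g<0$, the last term of (F.4) is non-negative, and $g=m\theta-y\ge-y$.

In both cases,

$$A\ge y\,[\beta(c-1)-(c+1)\eta]\ge y\,[\beta-(n+1)\eta]=(2\beta-1)y .$$

Since $\eta\bar Z<1$, we have $B\le\sum_{j\notin C}T_j=y$. This proves the inequality.

**Step 5: The case $c=1$.** Now $\mu=1$ and $g=n\theta-1$, so (F.4) becomes

$$A=2\eta\Big(n\sum_{k\in N}T_k^2-1\Big)\ge0 .$$

If $B=0$, we are done. Otherwise $B$ has exactly one positive term, because such a term requires $T_j>1/2$. For this $j$, put $\xi=1-T_j$ and $\omega=n\eta$, so that $\xi<\omega<1/2$.

Since $\sum_kT_k^2\ge(1-\xi)^2+\xi^2/(n-1)$,

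$$A\ge2\eta(n-1)\Big(1-\frac{n\xi}{n-1}\Big)^2\ge\omega(1-2\xi)^2 .$$

On the other hand, $2\beta-1\le1-2\omega\le1-2\xi$ and $B\le\omega-\xi\le\omega(1-2\xi)$. Therefore $A\ge(2\beta-1)B$. This proves (F.3), and hence (F.1). □

## Appendix G. Proof of Proposition 3

Put $\lambda=2/\kappa\in(0,1)$, and note that

$$\rho(\kappa)=\frac{2\lambda-\lambda^2}{2\lambda-\lambda^2+\kappa(1-\lambda)^2}. \tag{G.1}$$

**Step 1: Attaining the bound in (i).** In this class, $d_i'=T_i$ on $[S^*,\tilde S]$. Each demand is Lipschitz on $P_i$, with $1/\beta\le|x_i'|\le1/\alpha$ almost everywhere.

Put $\ell_i=t-T_i$. Apply Lemma 4 with $p_i=T_i+\lambda\ell_i$ and with the transfers (1) for $b_i=\lambda\ell_i/\beta$. By Lemma 1, there is a unique equilibrium outcome. Its stock lies in $[S^*,\tilde S]$, and $s_i=x_i(p_i)$. The transfers sum to zero.

Each agent $j$ abates $\tilde s_j-s_j\ge b_j$. The cost of agent $i$'s abatement, net of its own benefit from that abatement, is

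$$\int_{T_i}^{p_i}(p-T_i)\,|x_i'(p)|\,dp\le\frac{\lambda^2\ell_i^2}{2\alpha}=\ell_ib_i .$$

Since $L_i=\ell_ib_i-T_i\sum_{j\ne i}b_j$, the mechanism is voluntary.

The realized surplus is

$$\sum_i\int_{T_i}^{p_i}(t-p)\,|x_i'(p)|\,dp\ge\frac{2\lambda-\lambda^2}{2\beta}\sum_i\ell_i^2,$$

and the forgone surplus is

$$\sum_i\int_{p_i}^{t}(t-p)\,|x_i'(p)|\,dp\le\frac{(1-\lambda)^2}{2\alpha}\sum_i\ell_i^2 .$$

By (G.1), the guaranteed share is at least $\rho(\kappa)$.

**Step 2: Attaining the bound in (ii).** Apply Lemma 4 with $p_i=t$, $b_i=\ell_i/\beta$ and

$$L_i=tb_i-T_i\sum_jb_j+\Big(\frac1{2\alpha}-\frac1\beta\Big)\ell_i^2 .$$

The outcome is efficient. Since $G\ge\sum_i\ell_i^2/(2\beta)$, we have $\sum_iL_i\le(\kappa-2)G$.

For a coalition $C$, put $\theta=\sum_{i\in C}T_i$ and $y=t-\theta$. In $s^C$, each outsider $j$ emits at least $s_j^*+b_j$. Each member's change of emissions adds $\int_\theta^t(p-\theta)|x_i'(p)|\,dp\le y^2/(2\alpha)$ to the welfare of $C$. Thus

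$$v_\gamma(C)-\sum_{i\in C}w_i(s^*)\le\frac{|C|y^2}{2\alpha}-\theta\sum_{j\notin C}b_j .$$

Because $\ell_i\ge y$ for $i\in C$, the right-hand side is at most

$$y\sum_{i\in C}b_i+\Big(\frac1{2\alpha}-\frac1\beta\Big)\sum_{i\in C}\ell_i^2-\theta\sum_{j\notin C}b_j=\sum_{i\in C}L_i .$$

Every coalition therefore receives at least $v_\gamma(C)$.

**Step 3: A base game for the impossibility bounds.** Choose units so that $\alpha=1$ and $\beta=\kappa$, and put $\nu=1/(n-1)$. Give every agent the damage function $\nu S$ and a revenue function $u$ with demand

$$x(p)=z-(p-\nu)\qquad\text{on }[\nu,\nu+n+2],$$

where $z>n+2$. Then $\tilde s_j=z$ and $s_j^*=z-1$. The net cost of abating $a$ is

$$r(a)=u(z)-u(z-a)-\nu a .$$

This function is convex and non-negative, and equals $a^2/2$ on $[0,n+2]$.

Take a voluntary mechanism satisfying FB or PO. Let $(s,\tau)$ be an equilibrium outcome in the base game, and put $a_j=z-s_j$. Under PO, all $a_j=1$.

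Under FB, voluntariness implies that the realized surplus $\sum_j[a_j-r(a_j)]$ is non-negative. Each term is at most $1/2$. If $a_j>n+2$, convexity gives $r(a_j)\ge(n+2)a_j/2$, so that term is below $-n/2$, which is impossible. In either case, therefore, $a_j\le n+2$ for all $j$.

**Step 4: A lower bound on transfers.** If $a_j>0$, let $\hat u_j$ be the one-sided version of Lemma 3 at $s_j$, with factor $1/\kappa$ on $[\nu,\nu+a_j]$. With this revenue function, agent $j$'s non-cooperative emission is $s_j+a_j/\kappa$. If $a_j\le0$, put $\hat u_j=u$.

Every game in which each agent $j$ has either $u$ or $\hat u_j$ belongs to the class. By Lemma 2, $(s,\tau)$ is an equilibrium outcome in all of them.

Write $a_j^+=\max\{a_j,0\}$. In the game where agent $i$ keeps $u$ and all others have $\hat u_j$, voluntariness gives

$$\tau_i\ge r(a_i)-\frac\nu\kappa\sum_{j\ne i}a_j^+\ge\frac{(a_i^+)^2}{2}-\frac\nu\kappa\sum_{j\ne i}a_j^+ .$$

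Summing over $i$,

$$\sum_i\tau_i\ge\sum_j\left[\frac{(a_j^+)^2}{2}-\frac{a_j^+}{\kappa}\right]. \tag{G.2}$$

**Step 5: The impossibility bounds.** Consider the game in which every agent $j$ has $\hat u_j$.

Under PO, all $a_j=1$, so this game has $G=n/(2\kappa)$. By (G.2), $\sum_i\tau_i\ge n(1/2-1/\kappa)=(\kappa-2)G$. Together with Step 2, this proves (ii).

Under FB, (G.2) and Jensen's inequality show that the mean $\bar a$ of the $a_j^+$ is at most $\lambda$. Total welfare is additively separable across the agents' emissions. Agent $j$'s emission contributes at most $[2a_j^+-(a_j^+)^2]/(2\kappa)$ to the realized surplus, with equality if $a_j>0$. It contributes at least $\frac12\max\{1-a_j^+,0\}^2$ to the forgone surplus, because its revenue function is unchanged below $s_j$.

By Jensen's inequality and $\bar a\le\lambda<1$, the realized surplus is at most $n(2\lambda-\lambda^2)/(2\kappa)$, and the forgone surplus is at least $n(1-\lambda)^2/2$. These two amounts sum to $G$, so by (G.1) the realized share is at most $\rho(\kappa)$. Together with Step 1, this proves (i). □
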